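# Polynomial Horn Rewritings Beyond Markability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn rewriting of an ontology is a Horn ontology that is satisfiable with exactly the same datasets. Kaminski and Cuenca Grau showed that markable $\mathcal{ALCHIF}$ ontologies have Horn rewritings of polynomial size. We consider the larger class of *weakly markable* ontologies, which also contains all of $\mathcal{ALCHI}$ and, up to equivalence, all of $\mathcal{ALCIF}$ with unqualified functionality. From such an ontology we compute in polynomial time a Horn ontology with acyclic role chains. It is a rewriting whenever the input has a rewriting, of any size, in Horn-$\mathcal{SHOIF}$ with role chains. A second construction has the same guarantee without using chains. It is exponential in general and polynomial on markable ontologies. Two unconditional lower bounds delimit these results. Rewritings in Horn-$\mathcal{ALCHIF}$ can require exponential size already for $\mathcal{ELU}$. For $\mathcal{ALCIF}$ with qualified at-most restrictions, exponential size can be required even with regular role chains.

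## 1 Introduction

Disjunction makes reasoning over large datasets expensive. It leads to intractable data complexity in very small description logics (DLs), while Horn DLs as expressive as Horn-$\mathcal{SROIQ}$ remain tractable [Ortiz et al., 2011]. One would therefore like to replace a non-Horn ontology by a small Horn ontology that accepts the same datasets.

Kaminski and Cuenca Grau [2015] showed that this is possible, with polynomial overhead, for *markable* $\mathcal{ALCHIF}$ ontologies. Markability is a syntactic sufficient condition, and a partition of the domain into three classes already violates it. Their theorem gives no bound on the rewritings of the remaining rewritable ontologies, and no way to find them.

This paper addresses both questions. For $\mathcal{SHI}$, and for $\mathcal{ALCIF}$ with unqualified functionality, we show that the existence of a Horn rewriting is enough to compute one in polynomial time, provided that the output may use role chains. The rewriting assumed to exist may use nominals, at-most-one restrictions and arbitrary chains, but not self restrictions or role disjointness.

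In Section 3, we show that every inconsistency detected by such a Horn ontology has a forest-shaped witness. In Section 4, we introduce partial markings. The *defect* $k$ of an ontology counts the predicates that they leave undecided. *Weak markability* constrains only the concepts occurring in certain at-most axioms, and it can be checked in polynomial time.

Section 5 contains the main result, Theorem 10. For a weakly markable ontology $\mathcal O$ we construct two Horn ontologies, each of which is a rewriting whenever a Horn rewriting exists.

- The ontology $\Theta(\mathcal O)$ uses acyclic role chains and is computable in polynomial time.
- The ontology $\Psi(\mathcal O)$ adds no constructor beyond $\mathcal{ALC}$ to those of $\mathcal O$. Its size is $2^{O(k(f+1))}\cdot\mathrm{poly}(|\mathcal O|)$, where $f$ counts the at-most axioms over roles with a proper subrole.

Ontologies with $k=0$ are always rewritable, and they include the markable ones. This case yields the theorem of Kaminski and Cuenca Grau, without the fresh role inclusions that their construction needs for at-most axioms. Our algorithms do not decide whether a rewriting exists. If none does, they return a strongest sound Horn approximation.

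In Section 6, we prove that the polynomial bound fails if chains are removed from the target language, and also if weak markability is dropped. Full proofs are given in the appendix.

## 2 Preliminaries

**Ontologies.** A role is a role name or its inverse. An *atom* is a concept name or $\top$. Unless stated otherwise, an ontology is a finite set of axioms of the following forms. Here $A,A_i,B$ are atoms, the $C_j$ are concept names, and $C$ is a concept name or $\bot$.

| | Axiom | | Axiom |
|---|---|---|---|
| T1 | $A_1\sqcap\dots\sqcap A_p\sqsubseteq C_1\sqcup\dots\sqcup C_q$ | T4 | $A\sqsubseteq\forall R.C$ |
| T2 | $\exists R.A\sqsubseteq C$ | T5 | $R\sqsubseteq S$ |
| T3 | $A\sqsubseteq\exists R.B$ | T6 | $A\sqsubseteq{\le}1\,R.B$ |

In T1 we require $p\ge1$, and $q=0$ stands for $\bot$. This is the normal form of $\mathcal{ALCHIF}$ used by Kaminski and Cuenca Grau. An ontology is *Horn* if $q\le1$ in all its T1 axioms. Its size is its number of symbol occurrences.

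We read T2 as $A\sqsubseteq\forall R^-.C$ and call T2 and T4 *universal* axioms. Since $\mathcal{ALC}$ expresses universal axioms in both directions, an ontology is *inverse-free* if no inverse occurs in T3, T5 or T6. The logic $\mathcal{ELU}$ allows T1–T3 over role names. The relation $\sqsubseteq^*$ is the closure of the T5 axioms under inversion, reflexivity and transitivity. The roles of an ontology include the inverses of its role names.

**Horn extensions.** A *role chain* is an axiom $R_1\circ\dots\circ R_j\sqsubseteq S$. Horn-$\mathcal{RIF}$ extends Horn-$\mathcal{ALCHIF}$ with chains, subject to the regularity and simplicity conditions of $\mathcal{SROIQ}$ [Horrocks et al., 2006], where equivalent roles are identified. It is thus a fragment of Horn-$\mathcal{SROIQ}$.

A *Horn$^+$ ontology* may contain Horn axioms T1–T6, arbitrary chains, and nominal axioms $A\sqsubseteq\{o\}$ and $\{o\}\sqsubseteq A$. This covers Horn-$\mathcal{RIF}$ and Horn-$\mathcal{SHOIF}$. It does not cover self restrictions, (ir)reflexivity or role disjointness.

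**Datasets.** A dataset is a nonempty finite set of facts $A(a)$ and $R(a,b)$ over concept and role names. Its individuals do not occur in ontologies. We do not make the unique name assumption. We write $\mathcal F\to\mathcal D$ if some map on individuals sends all facts of $\mathcal F$ to facts of $\mathcal D$. A dataset is a *forest* if the undirected multigraph with one edge per role fact has no cycle. Loops and parallel edges count as cycles.

## 3 Horn Rewritability and Forests

With an ontology $\mathcal O$ we fix a set $\Sigma$ of its names, and we consider only datasets over $\Sigma$. Taking all names gives the setting of Kaminski and Cuenca Grau. Our upper bounds hold for every $\Sigma$, so they are unaffected by names introduced during normalisation.

**Definition 1.** An ontology $\mathcal O'$ is *sound* for $\mathcal O$ if, for every dataset $\mathcal D$, unsatisfiability of $\mathcal O'\cup\mathcal D$ implies that of $\mathcal O\cup\mathcal D$. It is a *rewriting* of $\mathcal O$ if the converse also holds. ◇

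The next lemma limits what a Horn rewriting can do. It is a variant of the unravelling tolerance of Horn DLs [Lutz and Wolter, 2017] that allows chains, nominals and the merging of individuals.

**Lemma 2.** *If $\mathcal H$ is a Horn$^+$ ontology and $\mathcal H\cup\mathcal D$ is unsatisfiable, then $\mathcal H\cup\mathcal F$ is unsatisfiable for some forest $\mathcal F\to\mathcal D$.*

It therefore suffices to construct a sound Horn ontology that is exact on forests.

## 4 Partial Markings of DL Ontologies

Consider the ontology $\mathcal O_{ex}$ consisting of

$$\top\sqsubseteq A\sqcup B\sqcup C,\qquad A\sqsubseteq\forall R.B,\qquad B\sqsubseteq\forall R.C,\qquad C\sqsubseteq\forall R.C,$$

and axioms making $A,B,C$ pairwise disjoint. Marking a name amounts to replacing it by its complement. To make the first axiom Horn we must mark two names, but then their disjointness axiom is no longer Horn. So $\mathcal O_{ex}$ is not markable.

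It nevertheless has a Horn rewriting. Horn axioms can record which classes are excluded for an individual and propagate this information in both directions along $R$. The successor map is monotone for $A<B<C$, so choosing the least remaining class everywhere gives a model. This suggests marking names where possible and tracking the remaining alternatives elsewhere.

**Definition 3.** The *patterns* of $\mathcal O$ are the following pairs of lists, with $\bot$ omitted:

1. $A_1,\dots,A_p\Rightarrow C_1,\dots,C_q$ for each T1 axiom;
2. $A\Rightarrow C$ for each universal axiom $A\sqsubseteq\forall R.C$;
3. $A\Rightarrow B$ and $A\Rightarrow\top$ for each axiom $A\sqsubseteq\exists R.B$;
4. $A',B\Rightarrow C$ for all axioms $A\sqsubseteq\exists R.B$ and $A'\sqsubseteq\forall S.C$ with $R\sqsubseteq^*S$.

Let $U$ (*unmarked*) and $M$ (*marked*) be disjoint sets of atoms of $\mathcal O$, among which we always count $\top$. The other atoms are *free*. An occurrence in a pattern is *critical* if it is marked and on the left, or unmarked and on the right. The pair $(U,M)$ is a *partial marking* if, for every critical occurrence, all other occurrences in its pattern are unmarked if on the left and marked if on the right.

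A T6 axiom is *plain* if it has the form $\top\sqsubseteq{\le}1\,F.\top$ and every T3 axiom over a role $R\sqsubseteq^*F$ has the form $A\sqsubseteq\exists F.\top$. A partial marking is *admissible* if both atoms of every non-plain T6 axiom belong to $U$.

The ontology is *weakly markable* if it has an admissible partial marking. Its *defect* is the least number of free atoms in such a marking. ◇

For example, $\mathcal O_{ex}$ is weakly markable with defect 3.

**Proposition 4.**

1. *Weak markability is decidable in polynomial time. An admissible partial marking with fewest free atoms can be found within the same bound.*
2. *Every markable ontology is weakly markable with defect 0.*
3. *Every $\mathcal{ALCHI}$ ontology is weakly markable. If all T6 axioms of an ontology have the form $\top\sqsubseteq{\le}1\,F.\top$, where $F$ has no proper subrole, then an equivalent weakly markable ontology is computable in polynomial time.*

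A partial marking lets us separate the creation and merging of elements from the choices that remain.

**Definition 5.** An ontology $\mathcal B\cup\mathcal C$ is *layered* over a set $V$ of concept names if $\mathcal B$ is Horn and does not mention $V$, and each axiom of $\mathcal C$ is either

- a T1 axiom whose right-hand names all belong to $V$, or
- a universal axiom $A\sqsubseteq\forall R.C$ with $A,C\in V$. ◇

**Lemma 6.** *Let $\mathcal O$ be weakly markable with defect $k$. One can compute in polynomial time a rewriting of $\mathcal O$ that is layered over $2k$ fresh names and mentions all names of $\mathcal O$. It has the same T5 axioms as $\mathcal O$ and one T6 axiom, over the same role, for each T6 axiom of $\mathcal O$. It is inverse-free if $\mathcal O$ is, and it is Horn if $k=0$.*

The difficulty lies in axioms $A\sqsubseteq\exists R.B$ with $A\notin U$. Adapting an idea of Kaminski and Cuenca Grau, we give every element a tentative witness, which may be a dummy. We attach it by a fresh role, so no at-most axiom can merge it.

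## 5 Rewriting Weakly Markable Ontologies

Fix a weakly markable ontology $\mathcal O$ of defect $k$. Let $\mathcal K=\mathcal B\cup\mathcal C_0$ be the rewriting from Lemma 6, layered over $V_0$. A T6 axiom over $F$ is *shared* if $R\sqsubseteq^*F$ for some role $R\ne F$. Let $f$ be the number of shared axioms of $\mathcal O$.

**Lists of types.** A shared axiom can merge neighbours reached by different roles. To make such neighbours agree on $V_0$, we add five axioms for each shared axiom $A\sqsubseteq{\le}1\,F.B$ of $\mathcal B$ and each $X\in V_0$, using four fresh names each time:

$$B\sqcap X\sqsubseteq Y_1,\quad Y_1\sqsubseteq\forall F^-.Y_2,\quad A\sqcap Y_2\sqsubseteq Y_3,\quad Y_3\sqsubseteq\forall F.Y_4,\quad B\sqcap Y_4\sqsubseteq X.\tag{1}$$

Let $\mathcal C$ be $\mathcal C_0$ together with these axioms, and let $V$ be $V_0$ together with the fresh names. Write $V=\{X_1,\dots,X_n\}$, so that $n\le2k(1+4f)$.

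A *type* is a subset of $V$, which we also view as a word in $\{0,1\}^n$. The *guard* $G_\gamma$ of a T1 axiom $\gamma\in\mathcal C$ is the conjunction of its left-hand atoms outside $V$. Empty conjunctions denote $\top$. A type *violates* $\gamma$ if it contains all left-hand names of $\gamma$ from $V$ and no right-hand name.

For a role $R$ of $\mathcal K$, let $E_R$ consist of the pairs of types $(s,t)$ such that, for all $A\sqsubseteq\forall S.C$ in $\mathcal C$,

- if $R\sqsubseteq^*S$ and $A\in s$, then $C\in t$; and
- if $R^-\sqsubseteq^*S$ and $A\in t$, then $C\in s$.

Thus $E_{R^-}$ is the converse of $E_R$, and $R\sqsubseteq^*F$ implies $E_R\subseteq E_F$.

**Definition 7.** A *list model* of $\mathcal D$ is a model $\mathcal J$ of $\mathcal B\cup\mathcal D$ with a nonempty set $\ell(x)$ of types for each element $x$, such that:

- (L1) no $t\in\ell(x)$ violates a T1 axiom of $\mathcal C$ whose guard holds at $x$;
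- (L2) for each role $R$ of $\mathcal K$, if $(x,y)\in R^{\mathcal J}$ and $t\in\ell(y)$, then $(s,t)\in E_R$ for some $s\in\ell(x)$. ◇

This is arc consistency, imposed on a whole model of $\mathcal B$, including its anonymous elements.

**Lemma 8.** *If $\mathcal O\cup\mathcal D$ is satisfiable, then $\mathcal D$ has a list model. If $\mathcal D$ is a forest, the converse also holds.*

**The construction without chains.** The ontology $\Psi(\mathcal O)$ consists of $\mathcal B$ and the following axioms, for all types $t$ and all roles $R$ of $\mathcal K$:

$$G_\gamma\sqsubseteq\mathit{Out}_t\ \text{ if $t$ violates $\gamma$},\qquad \mathop{\sqcap}_{s}\mathit{Out}_s\sqsubseteq\bot,$$

$$\mathop{\sqcap}_{s:(s,t)\in E_R}\mathit{Out}_s\sqsubseteq\mathit{Msg}_{R,t},\qquad \mathit{Msg}_{R,t}\sqsubseteq\forall R.\mathit{Out}_t.$$

The fresh name $\mathit{Out}_t$ says that $t$ is absent from the list.

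**The construction with chains.** To avoid exponentially many names, we give each element $x$ an anonymous binary tree of depth $2n$. Its node $xt$ at depth $n$ stores whether $t$ is excluded at $x$. Its leaf $xts$ tests whether $s$ is excluded at $x$ or incompatible with $t$. These tests are combined upwards, and the result is sent from $xt$ to $yt$ for each neighbour $y$. Nested chains connect the nodes with equal addresses.

If $n=0$, let $\Theta(\mathcal O)=\Psi(\mathcal O)$. Otherwise, $\Theta(\mathcal O)$ is the usual Horn normalisation of the axioms below. In them, $c,c'\in\{0,1\}$, $R$ ranges over the roles of $\mathcal K$, and $\rho$ ranges over these roles and $e$. We put $\rho^{(0)}=\rho$. All newly mentioned names are fresh.

- **(R1)** The axioms of $\mathcal B$ with $\top$ replaced by $\mathit{Lev}_0$; the axioms $A\sqsubseteq\mathit{Lev}_0$ for the concept names $A\notin V$ of $\mathcal K$; and $\top\sqsubseteq\forall R.\mathit{Lev}_0$.
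- **(R2)** For $1\le i\le2n$: $\ \mathit{Lev}_{i-1}\sqsubseteq\exists d_c.(\mathit{Lev}_i\sqcap\mathit{Bit}_{i,c})$ and $\mathit{Bit}_{i,c}\sqsubseteq\forall d_{c'}.\mathit{Bit}_{i,c}$.
- **(R3)** $d_c\sqsubseteq d$; the chain $d\circ\dots\circ d\sqsubseteq e$ with $n$ factors; and $d_c^-\circ\rho^{(i-1)}\circ d_c\sqsubseteq\rho^{(i)}$ for $1\le i\le n$.
- **(R4)** For each T1 axiom $\gamma\in\mathcal C$: $\ \exists e^-.(\mathit{Lev}_0\sqcap G_\gamma)\sqcap\mathit{Viol}_\gamma\sqsubseteq\mathit{Out}$. Here $\mathit{Viol}_\gamma$ is the conjunction of $\mathit{Bit}_{i,1}$ for each $X_i$ on the left of $\gamma$ and $\mathit{Bit}_{j,0}$ for each $X_j$ on its right.
- **(R5)** $\mathit{Out}\sqsubseteq\forall e^{(n)}.\mathit{Msg}_R$ and, for each $X_i\sqsubseteq\forall S.X_j$ in $\mathcal C$:
  - $\mathit{Lev}_{2n}\sqcap\mathit{Bit}_{n+i,1}\sqcap\mathit{Bit}_{j,0}\sqsubseteq\mathit{Msg}_R$ if $R\sqsubseteq^*S$;
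  - $\mathit{Lev}_{2n}\sqcap\mathit{Bit}_{i,1}\sqcap\mathit{Bit}_{n+j,0}\sqsubseteq\mathit{Msg}_R$ if $R^-\sqsubseteq^*S$.
- **(R6)** $\exists d_0.\mathit{Msg}_R\sqcap\exists d_1.\mathit{Msg}_R\sqsubseteq\mathit{Msg}_R$ and $\mathit{Msg}_R\sqsubseteq\forall R^{(n)}.\mathit{Out}$.
- **(R7)** $\mathit{Out}\sqsubseteq\mathit{Dead}$, $\ \exists d_0.\mathit{Dead}\sqcap\exists d_1.\mathit{Dead}\sqsubseteq\mathit{Dead}$, and $\mathit{Lev}_0\sqcap\mathit{Dead}\sqsubseteq\bot$.

The chains are acyclic, and the roles of $\mathcal K$ remain simple. Hence $\Theta(\mathcal O)$ is in Horn-$\mathcal{RIF}$.

**Lemma 9.** *Each of $\Psi(\mathcal O)\cup\mathcal D$ and $\Theta(\mathcal O)\cup\mathcal D$ is satisfiable if and only if $\mathcal D$ has a list model.*

Lemmas 2, 8 and 9 together give the main result.

**Theorem 10.** *Let $\mathcal O$ be a weakly markable $\mathcal{ALCHIF}$ ontology with defect $k$ and $f$ shared axioms.*

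1. *The Horn-$\mathcal{RIF}$ ontology $\Theta(\mathcal O)$ is computable in polynomial time.*
2. *The ontology $\Psi(\mathcal O)$ is computable in time $2^{O(k(f+1))}\cdot\mathrm{poly}(|\mathcal O|)$. If $\mathcal O$ is in a DL $\mathcal L$ between $\mathcal{ALC}$ and $\mathcal{ALCHIF}$, then $\Psi(\mathcal O)$ is in Horn-$\mathcal L$.*
3. *Both ontologies are sound for $\mathcal O$. A dataset that is unsatisfiable with some Horn$^+$ ontology sound for $\mathcal O$ is unsatisfiable with each of them.*
4. *If $\mathcal O$ has any Horn$^+$ rewriting, then both are rewritings of $\mathcal O$. This is always the case if $k=0$.*

In particular, rewritable ontologies with $k(f+1)=O(\log|\mathcal O|)$ have polynomial rewritings without chains. With chains, Proposition 4 removes every marking condition for several standard DLs.

**Corollary 11.** *Let $\mathcal O$ be a $\mathcal{SHIF}$ ontology, not necessarily normalised, whose only number restrictions are functionality axioms for roles without proper subroles. One can compute in polynomial time a Horn-$\mathcal{RIF}$ ontology that is a rewriting of $\mathcal O$ whenever $\mathcal O$ has a Horn$^+$ rewriting. This applies to all of $\mathcal{SHI}$, and to all of $\mathcal{ALCIF}$ with unqualified functionality.*

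## 6 Lower Bounds

We now show that both the chains and the restriction on at-most axioms are needed for the polynomial bound. In this section, datasets may use all names of the input ontology. The results need no complexity-theoretic assumption.

**Theorem 12.** *For $n\ge2$ there are ontologies $\mathcal O_n$ and $\mathcal O_n'$ of size $O(n)$, each having a Horn-$\mathcal{ALCHIF}$ rewriting, with the following properties.*

1. *$\mathcal O_n$ is in $\mathcal{ELU}$, and all its Horn-$\mathcal{ALCHIF}$ rewritings have size $\Omega(2^n/n)$.*
2. *$\mathcal O_n'$ is in $\mathcal{ALCIF}$ with qualified T6 axioms and has just one non-Horn axiom. All its Horn-$\mathcal{ALCHIF}$ rewritings have size $2^{\Omega(2^n)}$, and all its Horn-$\mathcal{RIF}$ rewritings have size $2^{\Omega(n)}$.*

The first family has $k=O(n)$ and $f=0$. For $f=0$, the factor $2^{O(k)}$ in Theorem 10 is therefore optimal up to the constant in the exponent. Both proofs bound the information that a Horn ontology can pass across a single role fact.

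## 7 Related Work

The closest result is the polynomial rewriting of markable ontologies by Kaminski and Cuenca Grau [2015]; see also Kaminski et al. [2016]. Our patterns are extracted from their translation $\xi$. Complementing predicates goes back to Horn renaming [Lewis, 1978]. Partial markings are the autarkies [Monien and Speckenmeyer, 1985] of the corresponding 2-CNF formula.

The link between arc consistency, tree obstructions and monadic Datalog is due to Feder and Vardi [1998]. It was brought to DLs by Lutz and Wolter [2017] and Bienvenu et al. [2014], and studied further by Feier et al. [2019]. Without at-most axioms, an exponential construction in the style of $\Psi$ can be derived from this work. The new points here are the polynomial Horn DL target, the bound in terms of the defect, the treatment of merging, and the lower bounds.

Hernich et al. [2018] study Horn rewritings that preserve the answers to all conjunctive queries, which is a stronger requirement than ours. Haga et al. [2021] approximate ontology-mediated queries by, among other methods, passing to tree-shaped data.

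Ahmetaj et al. [2020] obtain polynomial translations into variants of Datalog by encoding types as tuples, using predicates of unbounded arity. Nested chains are known to yield exponentially large automata [Horrocks and Sattler, 2004], and Kazakov [2008] used chains to connect distant elements in hardness proofs. The axioms (1) follow the elimination of functionality by De Giacomo and Lenzerini [1994]. Choosing least values after propagation is the method of Jeavons and Cooper [1995].

## 8 Conclusion and Future Work

For weakly markable ontologies, a single polynomial-time construction finds a Horn-$\mathcal{RIF}$ rewriting whenever a Horn$^+$ rewriting exists. No polynomial bound holds for the target Horn-$\mathcal{ALCHIF}$, or for unrestricted $\mathcal{ALCHIF}$ inputs. For those inputs we do not know any computable bound on the smallest rewriting. We also leave open inputs with nominals, and rewritings with self restrictions or disjoint roles. The constructions have not been evaluated experimentally.

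## A Proofs for Section 3

**Proof of Lemma 2.** Suppose that $\mathcal H\cup\mathcal F$ is satisfiable for every forest $\mathcal F\to\mathcal D$. We construct a model of $\mathcal H\cup\mathcal D$.

Let $G$ be the free group generated by the role facts of $\mathcal D$. Define a possibly infinite set $\tilde{\mathcal D}$ of facts over individuals $a_g$, where $a$ occurs in $\mathcal D$ and $g\in G$. It contains $A(a_g)$ for each $A(a)\in\mathcal D$, and $R(a_g,b_{g\varphi})$ for each $\varphi=R(a,b)\in\mathcal D$.

A cycle in $\tilde{\mathcal D}$ would spell a nonempty reduced word equal to the identity. Hence every nonempty finite subset of $\tilde{\mathcal D}$ is a forest, and it maps to $\mathcal D$. By compactness, $\mathcal H\cup\tilde{\mathcal D}$ has a model $\mathcal I$.

All Horn$^+$ axioms are preserved under direct products, so the power $\mathcal I^G$ is a model of $\mathcal H$. The group $G$ acts on it by the automorphisms $(g\cdot u)(h)=u(hg)$. Let $\mathcal Q$ be the quotient by this action. Its elements are the orbits, and a fact holds of orbits if it holds of some representatives.

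The members of an orbit satisfy the same concept names. Moreover, edges lift: for every role $R$, every $([u],[v])\in R^{\mathcal Q}$ and every representative $u$, some member of $[v]$ is an $R$-successor of $u$. It follows that T1–T5 and the nominal axioms hold in $\mathcal Q$. Chains hold because paths lift edge by edge. For $A\sqsubseteq{\le}1\,R.B$, two $R$-successors in $B$ of an orbit $[u]$ in $A$ lift to such successors of $u$, which coincide. Thus $\mathcal Q\models\mathcal H$.

Put $u_a(h)=a_h^{\mathcal I}$ and interpret $a$ as $[u_a]$. The concept facts of $\mathcal D$ hold. For $\varphi=R(a,b)$, the pair $(u_a,\varphi\cdot u_b)$ belongs to $R$ in every coordinate, so $\varphi$ holds in $\mathcal Q$. ∎

## B Proofs for Section 4

**Proof of Proposition 4.** (1) Call the statements "$X\in U$" and "$X\in M$" opposite *decisions*, and write $\neg\delta$ for the opposite of $\delta$. Definition 3 imposes polynomially many implications $\delta\to\delta'$ between decisions, and these are closed under contraposition. Partial markings are exactly the sets of decisions that are closed under the implications and contain no opposite pair.

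If $P$ and $P'$ are partial markings, so is $P\cup\{\delta\in P':\neg\delta\notin P\}$. Indeed, suppose that $\delta\in P'$, $\neg\delta\notin P$ and $\delta\to\delta'$. Then $\delta'\in P'$, and $\neg\delta'\notin P$ by contraposition.

Compute the closure of the decisions required for admissibility. If it contains an opposite pair, reject. Otherwise extend it as above, in turn, by the closure of each single decision whose closure contains no opposite pair. The result is admissible and decides every atom that any partial marking decides.

(2) We recall the definition of Kaminski and Cuenca Grau. A marking of their program $\xi(\mathcal O)$ allows at most one marked body atom and at most one unmarked head atom per rule, and it is closed under passing from body predicates to head predicates. So each rule has at most one critical atom.

They treat $\top$ as a predicate with rules $X(x)\to\top(x)$. Every pattern other than the trivial $\top\Rightarrow\top$ is therefore obtained from a rule of $\xi(\mathcal O)$ by deleting arguments, binary atoms and $\bot$. Hence a marking induces a partial marking without free atoms. Equality is unmarked, because its transitivity rule has two equality atoms in the body. The atoms of all T6 axioms are then unmarked too, which gives admissibility.

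(3) For each functional $F$, replace every $A\sqsubseteq\exists F.B$ with $B\ne\top$ by $A\sqsubseteq\exists F.\top$ and $A\sqsubseteq\forall F.B$. The result is equivalent, and all its T6 axioms are plain. So $(\emptyset,\emptyset)$ is admissible. ∎

**Proof of Lemma 6.** Fix an admissible partial marking $(U,M)$ with $k$ free atoms. An axiom $\alpha=A\sqsubseteq\exists R.B$ is *definite* if $A\in U$, and *tentative* otherwise.

Take fresh concept names $\hat X$ and $X^\uparrow$ for each atom $X$, including $\top$, and put $\hat\bot=\bot^\uparrow=\bot$. Take also a fresh role name $P$ and a fresh concept name $W_\alpha$ for each T3 axiom $\alpha$. Let $\Gamma$ consist of the following axioms.

- (G1) $X\sqsubseteq\hat X$ and $X\sqsubseteq\hat\top$ for each concept name $X$ of $\mathcal O$, and $\top\sqsubseteq\forall R.\hat\top$ for each role $R$ of $\mathcal O$.
- (G2) The T1, universal and non-plain T6 axioms of $\mathcal O$ with every atom hatted, and its T5 and plain T6 axioms unchanged.
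- (G3) For each definite $\alpha=A\sqsubseteq\exists R.B$: $\ \hat A\sqsubseteq\exists R.W_\alpha$ and $W_\alpha\sqsubseteq\hat B$.
- (G4) For each tentative $\alpha=A\sqsubseteq\exists R.B$:
  - $\top\sqsubseteq\exists P.W_\alpha$, $\ W_\alpha\sqcap A^\uparrow\sqsubseteq\hat B$, and $W_\alpha\sqcap A^\uparrow\sqsubseteq\hat\top$;
  - $W_\alpha\sqcap X^\uparrow\sqcap\hat B\sqsubseteq\hat C$ for each $X\sqsubseteq\forall S.C$ in $\mathcal O$ with $R\sqsubseteq^*S$;
  - $W_\alpha\sqcap\hat X\sqsubseteq C^\uparrow$ for each $X\sqsubseteq\forall S.C$ in $\mathcal O$ with $R^-\sqsubseteq^*S$.
- (G5) $\hat X\sqsubseteq\forall P.X^\uparrow$ and $X^\uparrow\sqsubseteq\forall P^-.\hat X$ for each atom $X$ of $\mathcal O$.

Steps 1 and 2 show that $\Gamma$ is a rewriting of $\mathcal O$. Step 3 makes it layered.

**Step 1.** Let $\mathcal I\models\mathcal O\cup\mathcal D$, and let $\mathrm{tp}(x)$ be the set of atoms of $\mathcal O$ true at $x$. Add an isolated element $*$ with $\mathrm{tp}(*)=\emptyset$.

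The domain of $\mathcal J$ consists of the pairs $(x,t)$, where $x\in\Delta^{\mathcal I}\cup\{*\}$ and $t$ is a set of atoms of $\mathcal O$. For each $t$, copy the concept names and roles of $\mathcal O$ from $\mathcal I$ onto the pairs with second component $t$. Interpret the individuals in one of these copies. Further:

- $\hat X$ holds at $(x,t)$ iff $X\in\mathrm{tp}(x)$;
- $X^\uparrow$ holds at $(x,t)$ iff $X\in t$;
- $P$ relates $(x,t)$ to $(y,t')$ iff $t'=\mathrm{tp}(x)$;
- for definite $\alpha$, $W_\alpha$ is interpreted as $\hat B$;
- for tentative $\alpha$, $W_\alpha$ is the largest set satisfying the T1 axioms of (G4).

Only the axioms $\top\sqsubseteq\exists P.W_\alpha$ need an argument. Consider $(x,t)$. If $A\in\mathrm{tp}(x)$, take an $R$-successor $y$ of $x$ in $B^{\mathcal I}$. Then $(y,\mathrm{tp}(x))$ lies in $W_\alpha$, because $\mathcal I$ satisfies the universal axioms. If $A\notin\mathrm{tp}(x)$, then $(*,\mathrm{tp}(x))$ lies in $W_\alpha$, because it satisfies neither $A^\uparrow$ nor any hatted name. Thus $\mathcal J\models\Gamma\cup\mathcal D$.

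**Step 2.** Let $\mathcal J\models\Gamma\cup\mathcal D$. We build an interpretation $\mathcal I$ and a map $\pi$ from its domain to $\hat\top^{\mathcal J}$.

Start with the *old* elements $\hat\top^{\mathcal J}$, on which $\pi$ is the identity. On these elements, interpret the roles of $\mathcal O$ as in $\mathcal J$, and each concept name $X$ as $\hat X$. By (G1)–(G3), this satisfies $\mathcal D$ and all axioms of $\mathcal O$ except possibly the tentative ones.

Repair the violations of tentative axioms one at a time, in a fair order. (If $\mathcal J$ is uncountable, first replace it by a countable model.) Suppose that $u$ currently violates $\alpha=A\sqsubseteq\exists R.B$. Add a *new* element $v$, and put $(u,v)$ into each $S$ with $R\sqsubseteq^*S$. Let $\pi(v)$ be a $P$-successor of $\pi(u)$ in $W_\alpha$. Put $v$ into a concept name $X$ iff $X\notin U$ and $\pi(v)\in\hat X^{\mathcal J}$.

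The construction maintains the following invariant:

> If an element $u$ satisfies an atom $X$, then $\pi(u)\in\hat X^{\mathcal J}$. The converse holds if $u$ is old or $X\notin U$.

Indeed, $\pi(u)$ satisfies $\hat A$, so (G5) and (G4) put $\pi(v)$ into $\hat\top$ and $\hat B$. As $A\notin U$, pattern 3 gives $B,\top\notin U$. Hence $v$ satisfies $B$, and the violation is repaired. It also follows that new elements satisfy no atom of $U$.

We check the remaining axioms in the limit.

- *Definite T3 and non-plain T6.* The left-hand atoms of these axioms, and the fillers of the T6 axioms, hold only at old elements. No edge between old elements was added.
- *T5.* The added edges are closed under $\sqsubseteq^*$.
- *T1.* If a new element satisfies the left side, then $A_1\notin U$. By pattern 1, no right-hand name is in $U$. Now (G2) and the invariant apply.
- *Universal axioms $X\sqsubseteq\forall S.C$.* Consider an added pair $(u,v)$ as above. If $R\sqsubseteq^*S$ and $u$ satisfies $X$, then $\pi(v)$ satisfies $\hat C$ by (G5) and (G4). Pattern 4 and $B\notin U$ give $C\notin U$, so $v$ satisfies $C$. If $R^-\sqsubseteq^*S$ and $v$ satisfies $X$, then $\pi(u)$ satisfies $\hat C$ by (G4) and (G5). Here $X\notin U$, so pattern 2 gives $C\notin U$, and $u$ satisfies $C$.
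- *Plain T6 over $F$.* Each repair preserves functionality. The element $v$ has just one neighbour when it is created. The element $u$ gains an $F$-successor only if $R\sqsubseteq^*F$. In that case $\alpha$ is $A\sqsubseteq\exists F.\top$, so $u$ had no $F$-successor before.

Thus $\mathcal I\models\mathcal O\cup\mathcal D$.

**Step 3.** In $\Gamma$, give $\hat X$ and $X^\uparrow$ the status that $X$ has in $(U,M)$. Regard the original concept names, the names $W_\alpha$ and the genuine $\top$ as unmarked. There are $2k$ free names, and the T3 and T6 axioms mention only unmarked atoms.

Read each T1 or universal axiom of $\Gamma$ as a pattern. It is either a copy of a pattern of $\mathcal O$, possibly with an extra unmarked atom on the left, or of the form $X\Rightarrow Y$ with $X$ unmarked or of the same status as $Y$. In each case it meets the condition of Definition 3.

Treat each universal axiom $A\sqsubseteq\forall R.C$ of $\Gamma$ as follows, with $Z$ fresh.

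- If $A$ is unmarked, replace it by $A\sqsubseteq\forall R.Z$ and $Z\sqsubseteq C$, with $Z$ unmarked.
- Otherwise, if $C$ is marked or $\bot$, replace it by $A\sqsubseteq Z$ and $Z\sqsubseteq\forall R.C$, with $Z$ marked.
- In the remaining case, the condition forces $A$ and $C$ to be free. Keep the axiom.

The condition still holds. Now substitute $\neg\overline X$ for each marked name $X$, with $\overline X$ fresh. Marked names do not occur in datasets, so the result is still a rewriting. In T1 axioms, move the negated names to the other side, writing $\top$ for an empty left side. An axiom $Z\sqsubseteq\forall R.C$ from the second case becomes $\overline C\sqsubseteq\forall R^-.\overline Z$, where $\overline\bot=\top$.

The non-free names on the right of a resulting T1 axiom come exactly from its critical occurrences. So the axiom either is Horn and has no free name, or has only free names on the right. Put all axioms without free names into $\mathcal B$, and the others into $\mathcal C$. This ontology is layered and has the stated syntactic properties. ∎

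## C Proofs for Section 5

**Proof of Lemma 8.** Suppose that $\mathcal O\cup\mathcal D$ is satisfiable. By Lemma 6, $\mathcal K\cup\mathcal D$ has a model. In it, interpret $Y_1,\dots,Y_4$ as the least sets satisfying the first four axioms of (1). The fifth then follows from $A\sqsubseteq{\le}1\,F.B$. Taking for $\ell(x)$ the singleton containing the type of $x$ gives a list model.

Conversely, let $(\mathcal J,\ell)$ be a list model of a forest $\mathcal D$. We unravel $\mathcal J$, keeping together the edges that at-most axioms tie to each other.

*Bundles.* An *arc* is a triple $(x,R,y)$, where $R$ is a role of $\mathcal K$ and $(x,y)\in R^{\mathcal J}$. Its inverse is $(y,R^-,x)$. Let $\sim$ be the least equivalence relation on arcs that is preserved by inversion and has the following property:

> If $(x,R,y)$ is an arc, $R\sqsubseteq^*F$, and $\mathcal B$ contains $A\sqsubseteq{\le}1\,F.B$ with $x\in A^{\mathcal J}$ and $y\in B^{\mathcal J}$, then $(x,R,y)\sim(x,F,y)$.

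Call its classes *bundles*. Each bundle $b$ has a source, a target and an inverse bundle $b^-$. For an arc, put

$$\Pi(x,R,y)=\{(s\cap V_0,\ t\cap V_0): s\in\ell(x),\ t\in\ell(y),\ (s,t)\in E_R\}.$$

We claim that $\Pi$ is constant on bundles. Inverting an arc replaces $\Pi$ by its converse. It therefore suffices to consider a pair $(x,R,y)\sim(x,F,y)$ as in the displayed property, with $R\ne F$. The T6 axiom involved is then shared.

The inclusion $\Pi(x,R,y)\subseteq\Pi(x,F,y)$ follows from $E_R\subseteq E_F$. For the other inclusion, let $s\in\ell(x)$, $t\in\ell(y)$ and $(s,t)\in E_F$. By (L2) for $R^-$, some $t'\in\ell(y)$ has $(s,t')\in E_R\subseteq E_F$. For $X\in V_0$, the axioms (1), condition (L1) and the definition of $E_F$ give

$$X\in t\ \Rightarrow\ Y_1\in t\ \Rightarrow\ Y_2\in s\ \Rightarrow\ Y_3\in s\ \Rightarrow\ Y_4\in t'\ \Rightarrow\ X\in t'.$$

By symmetry, $t\cap V_0=t'\cap V_0$. This proves the claim, and we write $\Pi(b)$ for the common value.

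*Unravelling.* The elements of $\mathcal I$ are the paths $x_0b_1\cdots b_j$, with $j\ge0$, that start at an element $x_0$ of $\mathcal J$ and follow bundles with $b_{i+1}\ne b_i^-$. Let $\pi(u)$ be the endpoint of $u$. For a bundle $b$ with source $\pi(u)$, obtain $u\cdot b$ by deleting the last bundle of $u$ if it is $b^-$, and by appending $b$ otherwise. Then $(u\cdot b)\cdot b^-=u$.

Names outside $V$ hold at $u$ iff they hold at $\pi(u)$. A role $S$ consists of the pairs $(u,u\cdot b)$ such that $b$ contains an arc with a role $R\sqsubseteq^*S$. This definition respects inverses.

The map $\pi$ is a homomorphism, and every arc leaving $\pi(u)$ lifts to an edge leaving $u$. Together with the definition of the roles, this shows that $\mathcal I$ satisfies the axioms T1–T5 of $\mathcal B$.

For an axiom $A\sqsubseteq{\le}1\,F.B$, let $u\in A^{\mathcal I}$ have $F$-successors $u\cdot b$ and $u\cdot b'$ in $B^{\mathcal I}$. By the definition of $\sim$, the bundles contain arcs $(\pi(u),F,y)$ and $(\pi(u),F,y')$ with $y,y'\in B^{\mathcal J}$. The axiom holds in $\mathcal J$, so $y=y'$ and hence $b=b'$. Thus $\mathcal I\models\mathcal B$.

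*Choosing types.* By induction on path length, choose $\tau(u)\in\{t\cap V_0:t\in\ell(\pi(u))\}$ such that always $(\tau(u),\tau(u\cdot b))\in\Pi(b)$. At roots this is possible because lists are nonempty. When appending $b$, apply (L2) to the inverse of any arc in $b$.

Let $X\in V_0$ hold at $u$ iff $X\in\tau(u)$. The T1 axioms of $\mathcal C_0$ hold by (L1). Its universal axioms hold because $\Pi(b)$ is the value of $\Pi$ on every arc of $b$. So $\mathcal I\models\mathcal K$.

Since $\mathcal D$ is a forest, its interpretation in $\mathcal J$ lifts to $\mathcal I$, edge by edge from one individual in each component. Hence $\mathcal K\cup\mathcal D$ is satisfiable, and so is $\mathcal O\cup\mathcal D$. ∎

**Proof of Lemma 9.** For $\Psi(\mathcal O)$, let $t\in\ell(x)$ correspond to $x\notin\mathit{Out}_t$. The added axioms then imply (L1), nonemptiness and (L2). Conversely, a list model satisfies them when each $\mathit{Msg}_{R,t}$ is interpreted as the conjunction that implies it. It remains to treat $\Theta(\mathcal O)$ for $n\ge1$. Below, $s$ and $t$ range over $\{0,1\}^n$.

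*From lists to a model.* Let $(\mathcal J,\ell)$ be a list model. Take the elements $xw$, with $x\in\Delta^{\mathcal J}$ and $w\in\{0,1\}^{\le2n}$. The names of $\mathcal K$ hold only on the roots $x$, where they are interpreted as in $\mathcal J$.

Let $\mathit{Lev}_i$ hold at $xw$ iff $|w|=i$, and let $\mathit{Bit}_{i,c}$ hold iff $w$ has an $i$-th letter equal to $c$. Let $d_c$ relate $xw$ to $xwc$. Interpret the other fresh roles as the least relations satisfying (R3). Since the trees have depth $2n$,

$$R^{(n)}=\{(xt,yt):(x,y)\in R^{\mathcal J}\},\qquad e^{(n)}=\{(xs,xts):x\in\Delta^{\mathcal J}\}.$$

Counting each node as its own descendant, interpret the remaining names as follows.

- $\mathit{Out}$ consists of the nodes $xt$ with $t\notin\ell(x)$.
- $\mathit{Dead}$ consists of the nodes of depth at most $n$ whose descendants of depth $n$ all lie in $\mathit{Out}$.
- $\mathit{Msg}_R$ consists of the nodes all of whose leaf descendants $xts$ satisfy $s\notin\ell(x)$ or $(s,t)\notin E_R$.

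Then (R4) follows from (L1), the second axiom of (R6) from (L2), and the last axiom of (R7) from nonemptiness of the lists. All other axioms hold by construction.

*From a model to lists.* Take a model of $\Theta(\mathcal O)\cup\mathcal D$. By (R1), its restriction $\mathcal J$ to $\mathit{Lev}_0$ is a model of $\mathcal B\cup\mathcal D$.

For each $x\in\Delta^{\mathcal J}$, use (R2) to choose elements $x[w]$ for $|w|\le2n$. Put $x[\varepsilon]=x$, and let $x[wc]$ be a $d_c$-successor of $x[w]$ in $\mathit{Lev}_{|w|+1}\sqcap\mathit{Bit}_{|w|+1,c}$. These elements need not be distinct. Each $x[w]$ satisfies $\mathit{Bit}_{i,w_i}$ for all $i\le|w|$.

By (R3), $(x,x[t])\in e$. Induction on the length of a common address then gives $(x[s],x[ts])\in e^{(n)}$, and $(x[t],y[t])\in R^{(n)}$ whenever $(x,y)\in R^{\mathcal J}$.

Define $\ell(x)=\{t:x[t]\notin\mathit{Out}\}$. The lists are nonempty by (R7), and they satisfy (L1) by (R4). For (L2), let $(x,y)\in R^{\mathcal J}$ and suppose that no $s\in\ell(x)$ has $(s,t)\in E_R$. By (R5), every $x[ts]$ satisfies $\mathit{Msg}_R$. By (R6), so does $x[t]$, and therefore $y[t]$ satisfies $\mathit{Out}$. Thus $t\notin\ell(y)$. ∎

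**Proof of Theorem 10.** The axioms (R1)–(R7) have size polynomial in $n$ and $|\mathcal B\cup\mathcal C|$, and they are written down without enumerating types. The ontology $\Psi(\mathcal O)$ is obtained by enumerating pairs of types, and it adds only Horn T1 axioms and universal axioms to $\mathcal B$. Items 1 and 2 follow from Lemma 6 and $n\le2k(1+4f)$.

Soundness follows from Lemmas 8 and 9. Now let $\mathcal H$ be a Horn$^+$ ontology that is sound for $\mathcal O$, and let $\mathcal H\cup\mathcal D$ be unsatisfiable. By Lemma 2 and soundness, $\mathcal O\cup\mathcal F$ is unsatisfiable for some forest $\mathcal F\to\mathcal D$. By Lemma 8, $\mathcal F$ has no list model. A list model of $\mathcal D$ would yield one of $\mathcal F$, so $\mathcal D$ has none either. Lemma 9 gives item 3.

For item 4, apply item 3 to a Horn$^+$ rewriting of $\mathcal O$. If $k=0$, Lemma 6 provides one. ∎

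**Proof of Corollary 11.** Let $\Sigma$ consist of the names of $\mathcal O$. Standard normalisation and transitivity elimination give, in polynomial time, an $\mathcal{ALCHIF}$ rewriting of $\mathcal O$ with the same role inclusions and functionality axioms. Add tautologies if needed, so that it mentions all of $\Sigma$. Then apply Proposition 4(3) and Theorem 10 with this $\Sigma$. ∎

## D Proofs for Section 6

We use two known results.

**Disjointness.** A deterministic two-party protocol that decides whether two subsets of an $N$-element set are disjoint needs at least $N$ bits in the worst case [Kushilevitz and Nisan, 1997].

**Chain elimination.** For regular role inclusions, the role words implying a given role $S$ are recognised by a finite automaton of at most exponential size [Horrocks and Sattler, 2004; Horrocks et al., 2006]. Replace each axiom $A\sqsubseteq\forall S.C$ by the following axioms over fresh names: $A\sqsubseteq I_q$ for the initial state $q$, $\ I_q\sqsubseteq\forall R.I_{q'}$ for each transition $(q,R,q')$, and $I_q\sqsubseteq C$ for each final state $q$. The chains can then be deleted without affecting satisfiability with any dataset [Kazakov, 2008]. The new axioms are Horn. So a Horn-$\mathcal{RIF}$ ontology of size $m$ has a Horn-$\mathcal{ALCHIF}$ rewriting of size $2^{\mathrm{poly}(m)}$.

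**Lemma 13.** *Let $\mathcal O$ contain $L\sqcap L'\sqsubseteq\bot$ and no other occurrence of $L$ or $L'$. For subsets $X,Y$ of an $N$-element set, let*

$$\mathcal D_{X,Y}=\mathcal D_X\cup\{R(a,b)\}\cup\mathcal D'_Y$$

*be datasets without $L$ and $L'$, where $a$ occurs in $\mathcal D_X$, $b$ occurs in $\mathcal D'_Y$, and these two parts share no individual. Assume the following.*

1. *$\mathcal O\cup\mathcal D_{X,Y}$ is satisfiable exactly for the disjoint pairs $(X,Y)$, or exactly for the intersecting pairs.*
2. *When it is satisfiable, it entails no equality between distinct individuals.*

*Then the size $m$ of every Horn-$\mathcal{ALCHIF}$ rewriting $\mathcal H$ of $\mathcal O$ satisfies $m\log m=\Omega(N)$.*

**Proof.** We first transfer assumption 2 to $\mathcal H$. Let $\mathcal O\cup\mathcal D_{X,Y}$ be satisfiable, and let $u,v$ be distinct individuals. Then $\mathcal D_{X,Y}\cup\{L(u),L'(v)\}$ is satisfiable with $\mathcal O$, and hence with $\mathcal H$. A model witnessing the latter separates $u$ and $v$, because $\mathcal H\cup\{L(u),L'(u)\}$ is unsatisfiable.

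A *boundary fact* is a concept fact about $a$ or $b$, or a role fact between $a$ and $b$ in either direction, over $R$ and the names of $\mathcal H$. There are $O(m)$ of them. Alice holds $X$ and Bob holds $Y$. They maintain a common set $\mathcal G$ of boundary facts, initially $\{R(a,b)\}$. Alice's theory is $\mathcal H\cup\mathcal D_X\cup\mathcal G$, and Bob's is $\mathcal H\cup\mathcal D'_Y\cup\mathcal G$.

The players move in turn. A player whose theory is unsatisfiable, or entails an equality between two of its distinct individuals, announces "unsatisfiable". Otherwise the player adds a new entailed boundary fact to $\mathcal G$, or passes if there is none. After two consecutive passes they announce "satisfiable". This takes $O(m\log m)$ bits.

Every fact in $\mathcal G$ follows from $\mathcal H\cup\mathcal D_{X,Y}$. By the first paragraph, the answer "unsatisfiable" is therefore correct.

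Suppose that the answer is "satisfiable". For each player, take the direct product of countermodels to the non-entailed equalities and boundary facts. This gives models $\mathcal I_1$ and $\mathcal I_2$ of the two theories. In each, the individuals of that theory are distinct, and the true boundary facts are exactly those in $\mathcal G$.

Let $a_i,b_i$ interpret $a,b$ in $\mathcal I_i$. In the disjoint union of the two models, move all edges between $a_1$ and $b_1$ to the pair $a_1,b_2$. Likewise, move all edges between $a_2$ and $b_2$ to the pair $a_2,b_1$. For every element, its old and new neighbours correspond bijectively, with the same concept names and connecting roles. So the result is a model of $\mathcal H$.

Interpret the individuals of $\mathcal D_X$ in $\mathcal I_1$ and those of $\mathcal D'_Y$ in $\mathcal I_2$. No fact of $\mathcal D_X$ involves $b_1$, and no fact of $\mathcal D'_Y$ involves $a_2$. These facts therefore still hold, and so does $R(a,b)$. The protocol is thus correct, and by assumption 1 it decides disjointness. ∎

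**Proof of Theorem 12(1).** Let $N=2^n$. Take a Boolean circuit of size $O(n)$ and fan-in at most two whose inputs $x_0,\dots,x_n$ encode a value $v\in\{0,\dots,2N-1\}$. It computes the bits $y_0,\dots,y_n$ of $v+1\bmod2N$ and the three tests $v<N$, $v\ne N$ and $v\ne2N-1$.

For each input or gate $g$, take concept names $g^0$ and $g^1$. We write $[\psi]$ for the name $g^1$ of the gate computing a test $\psi$. The *gate axioms* are the rows of the truth tables, such as $g_1^0\sqcap g_2^1\sqsubseteq g^1$ when $g=g_1\vee g_2$. The ontology $\mathcal O_n$ consists of the gate axioms, $L\sqcap L'\sqsubseteq\bot$, and, for all $g$, $j$ and $c\in\{0,1\}$,

$$\top\sqsubseteq g^0\sqcup g^1,\qquad g^0\sqcap g^1\sqsubseteq\bot,\qquad \exists R.x_j^c\sqsubseteq y_j^c,\qquad \exists R.\top\sqsubseteq[v\ne2N-1].$$

Apart from the disjointness of $L$ and $L'$, it says that every element has a value that determines its gate names, and that every $R$-edge increases the value by one.

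A Horn-$\mathcal{ALC}$ rewriting consists of $L\sqcap L'\sqsubseteq\bot$ and the following axioms:

- $g^c\sqsubseteq\mathit{Out}_v$ whenever $g$ does not evaluate to $c$ on $v$;
- $\mathit{Out}_v\sqsubseteq\forall R.\mathit{Out}_{v+1}$ and $\exists R.\mathit{Out}_{v+1}\sqsubseteq\mathit{Out}_v$ for $v<2N-1$;
- $\top\sqsubseteq\forall R.\mathit{Out}_0$, $\ \exists R.\top\sqsubseteq\mathit{Out}_{2N-1}$, and $\mathit{Out}_0\sqcap\dots\sqcap\mathit{Out}_{2N-1}\sqsubseteq\bot$.

A model of $\mathcal O_n$ satisfies these axioms when $\mathit{Out}_v$ holds at the elements whose value is not $v$. Conversely, in a model of these axioms, each $R$-edge shifts the nonempty set of non-excluded values by one. Give every element its least such value and reinterpret the gate names accordingly. This yields a model of $\mathcal O_n$ and preserves all data facts.

For $X,Y\subseteq\{0,\dots,N-1\}$, let $\mathcal D_X$ be an $R$-path $a=a_0,\dots,a_N$. Label $a_0$ with $[v<N]$, and label $a_{N-i}$ with $[v\ne N]$ for each $i\notin X$. Let $\mathcal D'_Y$ be an $R$-path $b=b_1,\dots,b_N$ in which $b_{N-i}$ is labelled with $[v\ne N]$ for each $i\notin Y$.

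If $a$ has value $i<N$, then $a_j$ and $b_j$ have value $i+j$. The labels are then satisfied exactly when $i\in X\cap Y$. So $\mathcal O_n\cup\mathcal D_{X,Y}$ is satisfiable iff $X\cap Y\ne\emptyset$, and in that case it has a model with distinct individuals. Lemma 13 gives the bound. ∎

**Proof of Theorem 12(2).** Take a circuit of size $O(n)$ on the bits $x_j$ of an $n$-bit value $v$. It computes the bits $y_j$ of $v+1\bmod2^n$ and the test $v=2^n-1$. The ontology $\mathcal O'_n$ consists of its gate axioms and the following axioms, for all $j$, $c\in\{0,1\}$ and $i\in\{1,2\}$:

$$Z\sqsubseteq x_j^0,\qquad y_j^c\sqsubseteq\forall R.x_j^c,\qquad[v=2^n-1]\sqsubseteq\bot,$$

$$\exists R.Z\sqsubseteq\bot,\qquad\top\sqsubseteq{\le}1\,R^-.\top,\qquad\top\sqsubseteq{\le}1\,R.B_c,$$

$$Z\sqsubseteq Z_1\sqcup Z_2,\qquad Z_i\sqsubseteq{\le}1\,R.S_i,\qquad Q\sqcap Q'\sqsubseteq\bot,\qquad L\sqcap L'\sqsubseteq\bot.$$

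The gate axioms and the first line ensure that no $R$-path of length $2^n-1$ starts in $Z$.

*A rewriting exists.* Consider the concepts of depth below $2^n$ built from the atoms of $\mathcal O'_n$ with $\sqcap$ and $\exists R$. Up to equivalence there are finitely many. Obtain $\mathcal H$ from $\mathcal O'_n$ by deleting $Z\sqsubseteq Z_1\sqcup Z_2$ and adding $C\sqsubseteq\bot$ for each such concept $C$ that is unsatisfiable with respect to $\mathcal O'_n$. Then $\mathcal O'_n\models\mathcal H$, and $\mathcal H$ normalises to a Horn-$\mathcal{ALCIF}$ ontology.

Let $\mathcal J\models\mathcal H\cup\mathcal D$. A connected component of $\mathcal J$ without an element of $Z$ is already a model of $\mathcal O'_n$. Consider a component containing some $z\in Z^{\mathcal J}$. The element $z$ has no $R$-predecessor, and every element has at most one. So the component is a directed tree with root $z$ and depth below $2^n$.

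Describe each node by the conjunction of its atoms and of $\exists R.C'$ for the descriptions $C'$ of its children. These conjunctions are finite up to equivalence. The description $C$ of $z$ holds at $z$, so $\mathcal H$ does not forbid it. Hence $C$ has an instance in some model of $\mathcal O'_n$, and the tree maps homomorphically into that model. Thus $\mathcal J$ maps into a disjoint union of models of $\mathcal O'_n$, and $\mathcal O'_n\cup\mathcal D$ is satisfiable.

*Every rewriting is large.* Let $h=2^n-3$ and $X,Y\subseteq\{0,1\}^h$. We use complete binary $R$-trees of depth $h$, in which left and right children are labelled $B_0$ and $B_1$.

- The dataset $\mathcal D_X$ contains $Z(a)$ and, for $i=1,2$, the facts $R(a,u_i)$ and $S_i(u_i)$. Each $u_i$ is the root of its own tree, whose leaves with an address in $X$ are labelled $Q$.
- The dataset $\mathcal D'_Y$ contains $S_1(b)$ and $S_2(b)$. The individual $b$ is the root of a tree whose leaves with an address in $Y$ are labelled $Q'$.

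In any model of $\mathcal O'_n\cup\mathcal D_{X,Y}$, some $Z_i$ holds at $a$, which forces $u_i=b$. The at-most axioms for $B_0$ and $B_1$ then identify the nodes with equal addresses in these two trees. Hence $X\cap Y=\emptyset$.

Conversely, let $X\cap Y=\emptyset$ and $i\in\{1,2\}$. Identify the tree at $u_i$ with the tree at $b$. Interpret $Z_i$ as $\{a\}$ and $Z_{3-i}$ as empty. Assign the gate names according to the distance from $a$, which is at most $2^n-2$. This gives a model. No two distinct individuals are identified for both choices of $i$.

Lemma 13 therefore applies with $N=2^h$, and every Horn-$\mathcal{ALCHIF}$ rewriting has size $2^{\Omega(2^n)}$. By chain elimination, a Horn-$\mathcal{RIF}$ rewriting of size $m$ satisfies $\mathrm{poly}(m)=\Omega(2^n)$. Hence $m=2^{\Omega(n)}$. ∎
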